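\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{note}{Note}

\DeclareMathOperator{\SD}{\textit{SD}}
\DeclareMathOperator{\SkD}{\textit{SkD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\MakeUppercase{Computing the Planar} $\beta$\MakeUppercase{-skeleton Depth\\ by Sorting and Binary Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1\le\beta<\infty$, the \emph{$\beta$-skeleton depth} of a query point $q$ in a data set of $n$ points is the fraction of pairs of data points whose \emph{influence region}, an intersection of two balls, contains $q$. Bremner and Shahsavarifar showed that in the plane it can be computed in $O(n^{3/2+\epsilon})$ expected time, using a data structure for semialgebraic range searching. We give a short, self-contained proof of this theorem with a slightly better bound. Our algorithm runs on the real RAM in $O(n^{3/2}\log n)$ worst-case time and $O(n)$ space. It uses only sorting and binary search, and it does not assume general position. The starting point is that, once the data are sorted by distance from $q$, each pair can be decided by a single halfplane test. This test also gives brief proofs of their other planar results: an $O(n\log n)$ algorithm for $\beta=1$, an $\Omega(n\log n)$ lower bound for algebraic computation trees when repeated data points are allowed, and the comparison with simplicial depth.
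\end{abstract}

\section{Introduction}

Numbers on a line can be ranked, but points in the plane have no natural order. A depth function supplies a substitute by scoring how central a point is among the data. The classical examples are \emph{halfspace depth}~\cite{tukey} and \emph{simplicial depth}~\cite{liu}.

Another family of depth functions assigns a region to every pair of data points and counts the regions that contain the query point. Elmore, Hettmansperger, and Xuan~\cite{elmore} used the ball having the pair as a diameter, which gives \emph{spherical depth}. Liu and Modarres~\cite{lens} used a lens, which gives \emph{lens depth}. These are the cases $\beta=1$ and $\beta=2$ of the \emph{$\beta$-skeleton depth} of Yang and Modarres~\cite{yang}. In the plane, testing all pairs takes quadratic time.

Bremner and Shahsavarifar~\cite{bs-sph,bs} obtained $\Theta(n\log n)$ time for planar spherical depth, and $O(n^{3/2+\epsilon})$ expected time for $\beta>1$. For the latter bound they show that the points forming a counted pair with a given data point are those in a halfplane with a circular cap removed. They count these points with the range searching structure of Agarwal, Matou\v{s}ek, and Sharir~\cite{ams}, which is built on polynomial partitioning and carries most of the weight of the proof. The later accounts~\cite{bs-approx,thesis} also count points in curved ranges, and we know of no treatment that avoids them.

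In this paper we remove both the curved ranges and the data structure. If every pair is counted from the member that is nearer to $q$, only the halfplane remains. Moreover, all the halfplanes are known in advance, so they can be handled in order of direction by keeping an array sorted. The result is a deterministic $O(n^{3/2}\log n)$ algorithm for every $\beta\ge1$ (Theorem~\ref{thm:main}). Its proof consists of Lemma~\ref{lm:test}, Lemma~\ref{lm:batch}, and a division of the data into blocks, and it relies on no outside result beyond sorting. For completeness, we also derive from Lemma~\ref{lm:test} the spherical depth algorithm, the lower bound, and the inequalities between depths from~\cite{bs}.

Several ingredients are not new. The two inequalities in Lemma~\ref{lm:test} appear in the proof of Lemma~2 of~\cite{bs}, and we derive them again here. Following the order of a point set along a rotating direction is the idea behind the circular sequences of Goodman and Pollack~\cite{gp} and behind kinetic sorting~\cite{bgh}. The bound in Lemma~\ref{lm:batch} is well known and is usually obtained by point location in a line arrangement (see~\cite[Section~2]{cz}). Using blocks of size $\sqrt n$ is folklore for point--line counting problems. What we add is the ordering by distance, which makes these elementary tools applicable, and an arrangement of the proof in which degenerate inputs need no perturbation.

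\section{$\beta$-skeleton Depth}

Throughout, $S=(x_1,\dots,x_n)$ is a list of $n\ge2$ points in $\R^2$. Repetitions are allowed, as they are in the reductions of~\cite{bs}, and equal points are treated as different entries. We write $B(c,r)$ for the closed disk with center $c$ and radius $r$.

\begin{defn}
For $1\le\beta<\infty$, the \emph{influence region} of $a,b\in\R^2$ is
\[
S_\beta(a,b)=B\bigl(a+\tfrac\beta2(b-a),\,r\bigr)\cap B\bigl(b+\tfrac\beta2(a-b),\,r\bigr),
\qquad r=\tfrac\beta2\norm{a-b}.
\]
Let $N_\beta$ be the number of pairs $i<j$ with $q\in S_\beta(x_i,x_j)$. The \emph{$\beta$-skeleton depth} of $q$ is $\SkD_\beta(q;S)=N_\beta/\binom n2$.
\end{defn}

Translating all points by $-q$ takes linear time and preserves $N_\beta$. From now on, therefore, $q$ is the origin $O$. We put
\[
\lambda=1-1/\beta\in[0,1).
\]

\begin{lemma}\label{lm:test}
If $\norm a\le\norm b$, then $O\in S_\beta(a,b)$ if and only if $a\cdot b\le\lambda\norm a^2$.
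\end{lemma}

\begin{proof}
We have
\[
\norm{a+\tfrac\beta2(b-a)}^2-r^2=\norm a^2+\beta\,a\cdot(b-a)=\beta\,\bigl(a\cdot b-\lambda\norm a^2\bigr).
\]
Hence the first disk contains $O$ exactly when $a\cdot b\le\lambda\norm a^2$. By symmetry, the second contains $O$ exactly when $a\cdot b\le\lambda\norm b^2$. Since $\lambda\ge0$ and $\norm a\le\norm b$, the first condition implies the second.
\end{proof}

\section{Algorithms}

We work on the real RAM, using arithmetic operations and comparisons only. Pseudocode for both algorithms is in the Appendix.

\subsection{Computing the Planar Spherical Depth of a Query Point}

For $\beta=1$, the test in Lemma~\ref{lm:test} is $a\cdot b\le0$. The following algorithm is that of~\cite{bs-sph,bs}, except that each pair is counted only once, which removes the case analysis.

\paragraph{Algorithm~\ref{alg:sph}:}
\begin{itemize}
\item \textbf{Sorting by angle:} Discard the points equal to $O$, and suppose that $k$ points remain. Each of the $\binom n2-\binom k2$ pairs involving a discarded point passes the test. Sort the remaining points so that their polar angles satisfy $0\le\theta_1\le\dots\le\theta_k<2\pi$.
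\item \textbf{Counting the pairs:} A pair $i<j$ of remaining points passes the test exactly when $\pi/2\le\theta_j-\theta_i\le3\pi/2$. For each $i$, these indices $j$ form an interval, whose length is found by two binary searches.
\end{itemize}

\paragraph{Time complexity of Algorithm~\ref{alg:sph}:} One sort and at most $2n$ binary searches take $O(n\log n)$ time.

\paragraph{Coordinate system:} No angle has to be computed, here or below. Two nonzero vectors with polar angles both in $[0,\pi)$, or both in $[\pi,2\pi)$, are ordered by the sign of their determinant. For $i<j$, the difference $\theta_j-\theta_i$ falls outside $[\pi/2,3\pi/2]$ when $x_i\cdot x_j>0$. It is then too small if $\det(x_i,x_j)\ge0$ and too large otherwise.

\subsection{Computing the Planar $\beta$-skeleton Depth of a Query Point}

For general $\beta$ we need to count the points of a short list in many halfplanes.

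\begin{lemma}\label{lm:batch}
Let $A$ and $B$ be lists of $k$ and $m$ points in $\R^2$, where $1\le k,m\le n$. The pairs $(a,b)\in A\times B$ with $a\cdot b\le\lambda\norm a^2$ can be counted in $O((k+m^2)\log n)$ time and $O(k+m^2)$ space.
\end{lemma}

\begin{proof}
The \emph{direction} of a point $a\ne O$ is whichever of $a$ and $-a$ has polar angle in $[0,\pi)$. The direction of $O$ is $(1,0)$. Sort $A$ as $a_1,\dots,a_k$ so that the directions $u_1,\dots,u_k$ have nondecreasing polar angles. Let $L_t$ denote the list $B=(b_1,\dots,b_m)$ sorted by $u_t\cdot b$, with ties broken by index. Since $a_t$ is a multiple of $u_t$, the value $a_t\cdot b$ is monotone along $L_t$. Thus one binary search in $L_t$ counts the pairs that involve $a_t$. We obtain $L_1$ by sorting, and it remains to turn $L_{t-1}$ into $L_t$ cheaply for $t=2,\dots,k$.

For $i<j$, the point $b_i$ precedes $b_j$ in $L_t$ if and only if $u_t\cdot(b_j-b_i)\ge0$. The directions satisfying this inequality form a closed half-circle, or the whole circle if $b_i=b_j$. Either set meets the angular range $[0,\pi)$ in an initial or a final segment. So \emph{each pair changes order at most once} as $t$ increases. Evaluating the inequality at $t=1$ and $t=k$ tells us whether the pair changes order. If it does, a binary search over $t$ finds the step from $L_{t-1}$ to $L_t$ at which this happens, and we append $b_i$ and $b_j$ to a list $D_t$. We do this for all pairs in advance, in $O(k+m^2\log n)$ time. The lists $D_t$ have total length less than $m^2$.

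A point outside $D_t$ has the same predecessors in $L_{t-1}$ and $L_t$, so it keeps its position. Consequently, the points of $D_t$ occupy the same set of positions in both lists. To obtain $L_t$, sort the points of $D_t$ in the order of $L_t$, dropping repeated entries, and write them back into these positions from left to right. If every point stores its current position, this takes $O(1+|D_t|\log n)$ time. Summing over $t$ gives the time bound. Only one of the lists $L_t$ is stored at a time, which gives the space bound.
\end{proof}

\paragraph{Algorithm~\ref{alg:beta}:}
\begin{itemize}
\item \textbf{Sorting by distance:} Renumber the points so that $\norm{x_1}^2\le\dots\le\norm{x_n}^2$, breaking ties arbitrarily. Cut the list into at most $\lceil\sqrt n\,\rceil$ consecutive blocks, each of at most $\lceil\sqrt n\,\rceil$ points.
\item \textbf{Counting the pairs:} For each block $B$, test the pairs inside $B$ one at a time with Lemma~\ref{lm:test}. Unless $B$ is the first block, also apply Lemma~\ref{lm:batch} to $B$ and the list $A$ of all points that precede $B$. Add up the counts and divide by $\binom n2$.
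\end{itemize}

\begin{theorem}\label{thm:main}
For any $1\le\beta<\infty$, any list $S$ of $n\ge2$ points in $\R^2$, and any $q\in\R^2$, Algorithm~\ref{alg:beta} computes $\SkD_\beta(q;S)$ on the real RAM in $O(n^{3/2}\log n)$ worst-case time and $O(n)$ space. The constants do not depend on $\beta$.
\end{theorem}

\begin{proof}
After the sorting step, Lemma~\ref{lm:test} gives
\[
N_\beta=\#\bigl\{(i,j):\ i<j,\ x_i\cdot x_j\le\lambda\norm{x_i}^2\bigr\}.
\]
Each pair $i<j$ is accounted for exactly once, with the block that contains $x_j$. A block has $O(n)$ internal pairs. Its call to Lemma~\ref{lm:batch} has $k\le n$ and $m^2=O(n)$, so it takes $O(n\log n)$ time and $O(n)$ reusable space. There are $O(\sqrt n)$ blocks.
\end{proof}

\section{Lower Bound for the Planar $\beta$-skeleton Depth}

Ben-Or~\cite{benor} proved that an algebraic computation tree, with arithmetic operations, square roots, and sign tests, needs depth $\Omega(n\log n)$ to decide whether $n$ real numbers are distinct. We reduce from this problem using a rotated copy of the input, as in~\cite{bs}. Placing the points on the unit circle lets one construction serve for all finite $\beta$.

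\begin{theorem}\label{thm:lower}
For each fixed $1\le\beta<\infty$, an algebraic computation tree that computes the $\beta$-skeleton depth for all lists of $n$ planar points, repetitions allowed, has depth $\Omega(n\log n)$. In particular, Algorithm~\ref{alg:sph} is optimal in this model.
\end{theorem}

\begin{proof}
Given reals $t_1,\dots,t_n$, add a common number to make them all positive. Let $\alpha=\arccos\lambda\in(0,\pi/2]$, let $R$ be the rotation about $O$ by $\alpha$, and let $e=(1,0)$. In $O(n)$ operations we construct the $2n$ unit vectors
\[
p_i=\frac{e+t_iRe}{\norm{e+t_iRe}}\quad\text{and}\quad Rp_i\qquad(1\le i\le n).
\]
The polar angle $\varphi_i$ of $p_i$ lies in $(0,\alpha)$ and is a strictly increasing function of $t_i$.

By Lemma~\ref{lm:test}, a pair of unit vectors is counted exactly when the angle between them is at least $\alpha$. This never holds for a pair $p_i,p_j$ or a pair $Rp_i,Rp_j$. The angle between $p_i$ and $Rp_j$ is $\alpha+\varphi_j-\varphi_i\in(0,\pi)$, so this pair is counted exactly when $t_i\le t_j$. Therefore
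\[
N_\beta=\#\{(i,j): t_i\le t_j\}=\binom{n+1}2+\#\{(i,j): i<j,\ t_i=t_j\},
\]
and the depth of $O$ reveals whether the $t_i$ are distinct. For a list of odd length, append the point $O$, which increases $N_\beta$ by exactly $2n$.
\end{proof}

\begin{note}
For $\beta=\infty$, define the influence region as the slab of points $z$ with $(z-a)\cdot(b-a)\ge0$ and $(z-b)\cdot(a-b)\ge0$. It is the whole plane if $a=b$. With this convention, Lemma~\ref{lm:test} holds for $\lambda=1$, and so Theorem~\ref{thm:main} holds with the same proof. Theorem~\ref{thm:lower} holds too: for $t_i,t_j>0$, the pair $(t_i,0),(t_j,0)$ is counted exactly when $t_i=t_j$.
\end{note}

\section{Relationship with Simplicial Depth}

For $n\ge3$, let $T$ be the number of triples of data points whose closed convex hull contains $q$. The simplicial depth is $\SD(q;S)=T/\binom n3$. The following inequalities are due to Bremner and Shahsavarifar~\cite{bs,bs-approx}, as is the double counting in the proof.

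\begin{theorem}
For $n\ge3$ points in the plane and $1\le\beta\le\beta'<\infty$,
\[
\SkD_{\beta'}(q;S)\ge\SkD_\beta(q;S)\ge\tfrac23\SD(q;S).
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lm:test}, since $\lambda$ increases with $\beta$. It suffices to prove the second for $\beta=1$. Suppose that two of the three pairs in a triple have positive inner product, say $a\cdot b>0$ and $a\cdot c>0$. Then also $a\cdot a>0$, so $a\cdot z>0$ throughout the convex hull of $a,b,c$, and the hull misses $O$. Hence each triple counted by $T$ contains at least two pairs counted by $N_1$. Every pair belongs to $n-2$ triples, so $2T\le(n-2)N_1$. Now divide by $3\binom n3=(n-2)\binom n2$.
\end{proof}

\section{Conclusions}

Ordering the data by distance from the query point turns the planar $\beta$-skeleton depth into a halfplane counting problem, which sorting and binary search solve in $O(n^{3/2}\log n)$ time. This proves the $O(n^{3/2+\epsilon})$ bound of~\cite{bs} without randomization or range searching structures.

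The same ordering gives a faster algorithm if heavier tools are acceptable. Chan and Zheng~\cite{cz} count the point-above-line pairs among $n$ points and $n$ lines in $O(n^{4/3})$ time. They present this for non-degenerate input and remark that the assumption can be removed. Split the sorted list into a nearer and a farther half, use their algorithm for the pairs that join the halves, and recurse on each half. Wherever their bound applies, the running time satisfies $f(n)=2f(n/2)+O(n^{4/3})$ and is therefore $O(n^{4/3})$. None of our theorems depends on this remark. For $\beta>1$, a gap between these upper bounds and the lower bound $\Omega(n\log n)$ remains.

\section*{Appendix}

In Algorithm~\ref{alg:beta}, the symbols $u_t$, $L_t$, and $D_t$ have the meaning given in the proof of Lemma~\ref{lm:batch}.

\begin{algorithm}[!ht]
\caption{Planar spherical depth}\label{alg:sph}
\begin{algorithmic}[1]
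\State Subtract $q$ from every point, and sort the $k$ nonzero points by polar angle
\State $N\gets\binom n2-\binom k2$
\For{$i=1,\dots,k$}
  \State $N\gets N+\#\{j>i:\pi/2\le\theta_j-\theta_i\le3\pi/2\}$ \Comment{two binary searches}
\EndFor
\State \Return $N/\binom n2$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Planar $\beta$-skeleton depth}\label{alg:beta}
\begin{algorithmic}[1]
\State Subtract $q$ from every point, sort by norm, and cut into blocks of $\lceil\sqrt n\,\rceil$ points (the last may be shorter)
\State $\lambda\gets1-1/\beta$; \ $N\gets0$
\For{each block $B$}
  \State Add to $N$ the number of pairs $i<j$ inside $B$ with $x_i\cdot x_j\le\lambda\norm{x_i}^2$
  \If{$B$ is not the first block}
    \State Copy the points preceding $B$ to $a_1,\dots,a_k$, sorted by the angles of their directions $u_t$
    \State $L\gets L_1$; \ $D_1,\dots,D_k\gets$ empty lists
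    \For{each pair in $B$ that is ordered differently in $L_1$ and $L_k$}
      \State Find the step $t$ at which it changes order \Comment{binary search}
      \State Append both points to $D_t$
    \EndFor
    \For{$t=1,\dots,k$}
      \State Sort the points of $D_t$ by ($u_t\cdot b$, index) within the positions of $L$ that they occupy
      \State $N\gets N+\#\{b\in L: a_t\cdot b\le\lambda\norm{a_t}^2\}$ \Comment{binary search}
    \EndFor
  \EndIf
\EndFor
\State \Return $N/\binom n2$
\end{algorithmic}
\end{algorithm}

\end{document}
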